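\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs,cite}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\trans}{^{\!\top}}
\newcommand{\eqdef}{\vcentcolon=}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\vt}{\vartheta}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\LARGE\bfseries Kernel-Corrected Simulation-Error Minimization: Generic Identifiability of Stable Hidden Physics from One Chaotic Record\par}
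\vspace{1em}
{\small\itshape Preprint. January 2027.\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\leftskip=1cm\rightskip=1cm\noindent\textbf{Abstract.}
A physical model augmented with a flexible correction can fit a record with
wrong parameters, and selecting the smallest correction is only guaranteed to
recover them up to an error proportional to the unmodeled dynamics. We show
that chaos can remove this error if the correction is required to be a smooth
function of the state. We consider discrete-time models in which an unknown
function of the whole state enters the equations of the measured variables.
The hidden variables obey parametric analytic equations that, when driven by
the output, are contracting, locally invertible, and satisfy a rank condition.
For almost every true correction, of any size, and every trajectory that
explores an observable horseshoe, we bound the parameter error in terms of the
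lifted fit loss, with a constant independent of the horizon $N$. On noiseless
records, kernel-norm penalization then recovers the parameters as
$N\to\infty$, at every positive weight. If the horseshoe is visited with
polynomial frequencies, the minimal-norm fit has error
$O(\nu^{1-\varepsilon}+N^{-1/\varepsilon})$ for every $\varepsilon\in(0,1)$,
where $\nu$ bounds the root-mean-square noise. Identifiability can fail on
quasi-periodic records, for corrections of low smoothness, and when the
correction is given one more channel.\par}

\section{Introduction}

Physical models of real processes are seldom complete. A common remedy is to
add a flexible term, such as a kernel expansion or a neural network, and to
estimate it together with the physical parameters. The estimated parameters
are meaningful only if this term has not compensated for a wrong value of
them. When the whole state is measured and the term is unrestricted, it always
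can, as is well known in the calibration of computer models~\cite{KO}. The
usual response is to return the parameter that needs the smallest
correction~\cite{aphynity,kernel}. The value so selected depends on the norm
in which the correction is measured~\cite{TuoWu} and need not be the true one.

Donati and Lagoa~\cite{DL} study this selection for simulation-error
minimization with unmeasured states. They give each step of the trajectory a
free correction and prove that the resulting fit loss satisfies a
horizon-uniform Polyak--{\L}ojasiewicz inequality, while its zeros carry no
information on the parameter. For the fit of minimal correction, they bound
the parameter error by a multiple of the unmodeled dynamics. Their bound
contains a factor that grows geometrically with the horizon for expanding
systems. They leave open an extension to kernel-norm penalties and a
horizon-uniform bound for systems that do not contract. Behind both problems
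lies the question of whether persistent unmodeled dynamics must cause an error
at all.

Existing identifiability results do not answer it. Busvelle and
Gauthier~\cite{BG} ask that an unknown function in a differential equation be
determined by every experiment, however short, and find that this property is
not generic with one or two outputs. Recent work on hybrid models examines
identifiability in examples~\cite{LomanBaker} or proposes other selection
rules~\cite{Takeishi}. Chaos is known to help when the model is fully
parametric~\cite{Dedieu}, and Shumaylov et al.~\cite{Shumaylov} show that a
fully measured chaotic trajectory can determine an analytic vector field.
Knowing the vector field, however, does not separate it into physics and
correction.

This paper shows that, with hidden states, a single chaotic record can make
that separation. We consider the model
\[
 y_{k+1}=f_y(x_k,\theta)+\Delta(x_k),\qquad \xi_{k+1}=f_\xi(x_k,\theta),
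\]
whose state $x_k$ consists of recent outputs and a hidden part $\xi_k$. Since
the correction $\Delta$ depends on the whole state, essentially nothing is
known about the measured equations beyond smoothness. The hidden equations are
assumed exact and analytic. When driven by the output, they must be
contracting, locally invertible, and satisfy a rank condition. The complete
system need not contract, and we require its trajectory to explore an
observable horseshoe. Then, for almost every true correction, \emph{no wrong
parameter reproduces the infinite record with a smooth correction}, although
every parameter does so with free corrections. Under a condition on visit
frequencies, the fit of minimal kernel norm satisfies
\[
 \norm{\theta^\dagger-\theta^\star}\le C_\varepsilon\big(\nu^{1-\varepsilon}+N^{-1/\varepsilon}\big)
 \qquad\text{for every }\varepsilon\in(0,1),
\]
where $\nu$ is the noise level. The unmodeled dynamics affect the constant but
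leave no bias.

The mechanism is that a wrong parameter makes the hidden state a rough
function of the true state. That a stable recursive filter can roughen a
chaotic attractor is classical~\cite{KMY,Badii,HOY}, and the generic
irregularity of invariant graphs over hyperbolic systems is studied
in~\cite{HNW}. Related effects have been proposed for the blind deconvolution
of chaotic signals~\cite{IOW,ZhuLeung}. These ideas are our starting point.
The regularity results treat one filter and a fixed driving system. Here the
filters are prescribed by the physics, only the feedback $\Delta$ can be
perturbed, and a continuum of parameters must be excluded at once, with an
estimate that remains valid arbitrarily close to the truth. The proof also
adapts the covering argument of Sauer, Yorke and Casdagli~\cite{SYC} and the
universal-input arguments of~\cite{SontagWirth,Sontag}. We are not aware of an
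earlier identifiability theorem for this setting.

\subsubsection*{Outline}
Section~\ref{sec:form} introduces the model and the lifted loss.
Section~\ref{sec:free} shows that free corrections leave the parameter
undetermined and poses two questions. Section~\ref{sec:geom} develops the
geometry that answers them, and Section~\ref{sec:ident} derives the error
bound and its consequences. Section~\ref{sec:limits} examines the hypotheses,
and Section~\ref{sec:concl} concludes. Longer proofs are in
Appendix~\ref{app:proofs}.

\subsubsection*{Notation}
We write $\norm{\cdot}$ for Euclidean and operator norms and $\partial$ for
Jacobians. For a map $\Delta$, $\norm{\Delta}_p$ is the largest supremum norm,
over the whole space, of its derivatives of order $0,\dots,p$. The letter $C$
denotes constants that may change from line to line and never depend on $N$.
Appendix~\ref{app:not} lists the main symbols.

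\section{Problem formulation}\label{sec:form}

\subsection{The hybrid model}

Let $y_k\in\R^{n_y}$ be the output and $\eta_k=(y_k,\dots,y_{k-r+1})$ its last
$r\ge1$ values. Let $\xi_k\in\R^{n_\xi}$ be the hidden state, and
$x_k=(\eta_k,\xi_k)\in\R^n$. The model is
\begin{equation}\label{eq:model}
 x_{k+1}=f(x_k,\theta)+E\Delta(x_k),\qquad y_k=E\trans x_k .
\end{equation}
Here $E$ consists of the first $n_y$ columns of the identity, and
$f(x,\theta)$ stacks $f_y(x,\theta)$, the first $r-1$ blocks of $\eta$, and
$f_\xi(x,\theta)$. The true parameter $\theta^\star\in\Theta\subset\R^{n_\theta}$
is fixed throughout, and $T_\Delta\eqdef f(\cdot,\theta^\star)+E\Delta$.

\begin{assumption}[Hidden physics]\label{ass:phys}
The set $\Theta$ is compact and convex. On $\R^n\times\R^{n_\theta}$, $f_y$ is
$C^\infty$ and $f_\xi$ is real analytic. There are a closed ball
$\cY\subset\R^{n_y}$ and $\bar a\in(0,1)$ such that
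$\partial_\xi f_\xi(\eta,\xi,\theta)$ is invertible and has norm at most
$\bar a$ for all $\eta\in\cY^r$, $\xi\in\R^{n_\xi}$ and $\theta\in\Theta$.
\end{assumption}

The norm bound is a synchronization condition in the sense of~\cite{PC}. It
concerns only the \emph{driven system}
\begin{equation}\label{eq:driven}
 x_{k+1}=\Phi(x_k,v_{k+1},\theta)\eqdef(I-EE\trans)f(x_k,\theta)+Ev_{k+1},
\end{equation}
in which the output is imposed as an input $v$. We fix a closed ball
$\mathcal B\subset\R^{n_\xi}$ so large that $\cX\eqdef\cY^r\times\mathcal B$ is
invariant under \eqref{eq:driven} for all inputs in $\cY$ and all
$\theta\in\Theta$.

\begin{assumption}[Correction space]\label{ass:space}
$\cH$ is a separable Hilbert space of $C^\infty$ maps $\R^n\to\R^{n_y}$. For
every $p$, one has $\norm{\Delta}_p\le C_p\norm{\Delta}_\cH$, and every
$C^\infty$ map is a limit in $C^p(\cX)$ of elements of $\cH$.
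\end{assumption}

The reproducing kernel Hilbert space of a Gaussian kernel qualifies, since it
contains every polynomial times a fixed Gaussian. We fix any Gaussian
probability measure on $\cH$ with full support, and ``almost every
$\Delta\in\cH$'' refers to it.

\subsection{The lifted loss}

Following~\cite{DL}, we treat the states as decision variables. For a record
$y_1,\dots,y_N$ and a point $w=(\theta,z,\Delta)$, always with
$\theta\in\Theta$ and $z=(z_0,\dots,z_N)\in\cX^{N+1}$, define
\begin{gather}
 e_k(w)\eqdef z_k-f(z_{k-1},\theta)-E\Delta(z_{k-1}),\qquad
 s_k(w)\eqdef y_k-E\trans z_k,\notag\\
 L_0(w)\eqdef\sum_{k=1}^N\big(\norm{e_k(w)}^2+\norm{s_k(w)}^2\big),\qquad
 L_\gamma(w)\eqdef L_0(w)+\gamma\norm{\Delta}_\cH^2 .\label{eq:loss}
\end{gather}
The record comes from a true configuration
$w^\star=(\theta^\star,z^\star,\Delta^\star)$, with $z_k^\star\in\cX$,
$\Delta^\star\in\cH$ and clean outputs $y_k^\star\eqdef E\trans z_k^\star$. Its
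residuals $e_k(w^\star)$ and $s_k(w^\star)$ are the process and measurement
noise. The record is \emph{noiseless} if $L_0(w^\star)=0$, which places no
restriction on the unmodeled dynamics $\Delta^\star$.

\section{Free corrections do not identify the system}\label{sec:free}

Confining the correction to the measured equations does not remove the
ambiguity found in~\cite{DL}.

\begin{proposition}[Every parameter fits]\label{prop:free}
Under Assumption~\ref{ass:phys}, let the record be noiseless. For every
$\theta\in\Theta$ there are $\bar z_k\in\cX$ and $d_k\in\R^{n_y}$ such that
$\bar z_k=f(\bar z_{k-1},\theta)+Ed_k$ and $E\trans\bar z_k=y_k$ for all
$k\ge1$.
\end{proposition}
\begin{proof}
Take $\bar z_0=z_0^\star$, $\bar z_k=\Phi(\bar z_{k-1},y_k,\theta)$ and
$d_k=y_k-f_y(\bar z_{k-1},\theta)$.
\end{proof}

The size of these corrections may be uninformative as well: if $f_y=0$, then
$d_k=y_k$ for every $\theta$. Moreover, if the $\bar z_k$ are distinct,
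finitely many $d_k$ can be interpolated by an element of $\cH$. What remains
to be examined is the norm of the interpolant as the record grows.
\begin{itemize}
\item[(Q1)] Can a wrong parameter fit arbitrarily long records with
corrections of bounded norm?
\item[(Q2)] If not, does a small fit loss force a small parameter error,
uniformly in $N$ and without a bias due to $\Delta^\star$?
\end{itemize}

\section{Geometry of a chaotic record}\label{sec:geom}

\subsection{Comparing two parameters}

We drive the true and a candidate physics with the same input, and rescale
their difference so that it does not degenerate as $\theta\to\theta^\star$.
Write $\theta=\theta^\star+\tau u$, where $\vt=(\tau,u)$ ranges over the
compact set
\[
 \cP\eqdef\{(\tau,u):\tau\ge0,\ \norm u=1,\ \theta^\star+\tau u\in\Theta\},
\]
and write the candidate hidden state as $\xi+\tau\omega$. Then
$X=(x,\omega)$ obeys the \emph{comparison system}
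\begin{equation}\label{eq:comp}
\begin{gathered}
 X_{k+1}=\Psi(X_k,v_{k+1},\vt)\eqdef\big(\Phi(x_k,v_{k+1},\theta^\star),\ \psi(x_k,\omega_k,\vt)\big),\\
 \psi(x,\omega,\vt)\eqdef\tau^{-1}\big(f_\xi(\eta,\xi+\tau\omega,\theta^\star+\tau u)-f_\xi(\eta,\xi,\theta^\star)\big).
\end{gathered}
\end{equation}
The map $\psi$ extends analytically across $\tau=0$, and
$\partial_\omega\psi=\partial_\xi f_\xi(\eta,\xi+\tau\omega,\theta)$ is
invertible with norm at most $\bar a$. Hence $\cX'\eqdef\cX\times\mathcal B'$ is
invariant for a large closed ball $\mathcal B'$.

On $\cX'$, the Jacobian $\partial_X\Psi$ is bounded and block lower triangular,
with diagonal blocks of norm at most $\bar a$. Weighting successive blocks by
rapidly decreasing factors gives a norm $|\cdot|$ such that, on
$\cX'\times\cY\times\cP$,
\begin{equation}\label{eq:fade}
 |\Psi(X,v,\vt)-\Psi(X',v',\vt')|\le\lambda|X-X'|+C\norm{v-v'}+C\norm{\vt-\vt'},
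 \qquad\lambda\eqdef\tfrac{1+\bar a}{2}.
\end{equation}
The analogous inequality holds for $\Phi$ on $\cX\times\cY\times\Theta$.

A segment $X_0,\dots,X_m$ of a trajectory of \eqref{eq:comp} is
\emph{exciting} if, as functions of $(v_1,\dots,v_m)$, $x_m$ has a Jacobian of
rank $n$ and $X_m$ has a Jacobian of rank at least $n+1$.

\begin{assumption}[Distinguishability]\label{ass:dist}
For every $\vt\in\cP$, some trajectory $(X_k)_{k\le0}$ of \eqref{eq:comp} in
$\cX'$, with inputs in $\cY$, ends with an exciting segment.
\end{assumption}

This condition involves $f_\xi$ alone, and its inputs need not occur in the
record. It excludes changes of $\theta$ that amount to a change of hidden
coordinates, which any sufficiently flexible correction absorbs. For a scalar
output it can be checked at a constant input.

\begin{lemma}[A spectral criterion]\label{lem:crit}
Under Assumption~\ref{ass:phys}, let $n_y=1$ and $v\in\cY$. Let $A_\theta$ be
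$\partial_x\Phi$ at the fixed point of $\Phi(\cdot,v,\theta)$, with
characteristic polynomial $q_\theta$. Suppose that $(A_\theta,E)$ is
controllable for all $\theta\in\Theta$, that $q_\theta\ne q_{\theta^\star}$ for
$\theta\ne\theta^\star$, and that $\theta\mapsto q_\theta$ has injective
Jacobian at $\theta^\star$. Then Assumption~\ref{ass:dist} holds.
\end{lemma}
\begin{proof}
Linearize \eqref{eq:comp} along the constant trajectory. The variations
$\delta x$ and $\delta x+\tau(0,\delta\omega)$ follow the linear systems
$(A_{\theta^\star},E)$ and $(A_\theta,E)$, so $\delta x$ can be steered
anywhere. Apply the $n+1$ coefficients of $q_{\theta^\star}$ as input
variations. By the Cayley--Hamilton theorem, the final values are $\delta x=0$
and $(0,\delta\omega)=q(A_\theta)E$, where
$q=(q_{\theta^\star}-q_\theta)/\tau$. For $\tau=0$ the same holds with
$q=-\partial_\theta q_{\theta^\star}u$, by continuity. Since $q\ne0$ has degree
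less than $n$, controllability gives $\delta\omega\ne0$.
\end{proof}

\begin{remark}[Examples]\label{rem:ex}
Take $r=1$. The lemma applies to $\xi_{k+1}=\theta\xi_k+y_k$ with
$\Theta\subset(0,1)$. It also applies to the Euler-discretized Lorenz equations
with the first coordinate measured,
\[
 f_\xi=\xi+t_s\big(y(28-\xi_2)-\xi_1,\ y\xi_1-\theta\xi_2\big),\qquad\Theta\subset(0,\infty).
\]
Here Assumption~\ref{ass:phys} holds if the step $t_s$ is small enough for the
given $\cY$ and $\Theta$. The trace of $A_\theta$ is $2-t_s(1+\theta)$, and
controllability holds at any $v\in\cY$ with $v\ne0$ and $v^2>\max\Theta-2$. The
two other Lorenz parameters cannot be identified in this model class: one
belongs to the measured equation, and the other sets the scale of $\xi$.
\end{remark}

\subsection{Horseshoes and their continuation}

\begin{definition}[Observable horseshoe]\label{def:horse}
A \emph{horseshoe} of $T=T_\Delta$ is an infinite compact set
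$\Lambda=T(\Lambda)\subset\operatorname{int}\cX$ such that $T$ is a
diffeomorphism near $\Lambda$, and $\Lambda$ is hyperbolic, locally maximal,
and contains a dense forward orbit. It is \emph{observable} at $x\in\Lambda$
if, for some $m_o\ge1$, the map $O(x)\eqdef(E\trans T^ix)_{i=0}^{m_o}$ has
injective Jacobian at $x$. It is \emph{observable} if this holds at some point.
\end{definition}

The definition includes hyperbolic strange attractors. By Smale's homoclinic
theorem~\cite{KH}, an invariant compact set of a diffeomorphism also contains
a horseshoe whenever it contains the unstable manifold of a saddle with a
transverse homoclinic point. For a concrete case, complete the first example
of Remark~\ref{rem:ex} with $f_y=a-y^2+b\xi$, where $b\ne0$ and $a$ is large.
At $\theta^\star=0$ and $\Delta=0$ this is a H\'enon map with an observable
horseshoe~\cite{DN}, which persists for all small $\theta^\star$ and $\Delta$.

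The next lemma collects standard facts in the form we need.

\begin{lemma}[Branches]\label{lem:branch}
Under Assumptions~\ref{ass:phys} and~\ref{ass:space}, there are countably many
\emph{branches} with the properties below. Each consists of an open ball
$\cU\subset\cH$, a horseshoe $\sigma:\Sigma\to\Sigma$, a periodic point
$o\in\Sigma$, and a $C^1$ map $\Delta\mapsto H_\Delta$ from $\cU$ to
$C^0(\Sigma,\R^n)$.
\begin{enumerate}
\item[(i)] $H_\Delta$ is a homeomorphism onto a horseshoe of $T_\Delta$ that is
observable at $H_\Delta(o)$, and $T_\Delta\circ H_\Delta=H_\Delta\circ\sigma$.
On this horseshoe, $(\partial T_\Delta)^{-1}$ is bounded uniformly in $\Delta$.
\item[(ii)] There are $\varepsilon_0>0$, $C$ and $\rho\in(\lambda,1)$ such that
$\norm{H_\Delta(c)-H_\Delta(c')}\le C\rho^l$ for all $\Delta\in\cU$, whenever
$\norm{\sigma^kc-\sigma^kc'}\le\varepsilon_0$ for all $|k|\le l$.
\item[(iii)] Every observable horseshoe of every $T_\Delta$, $\Delta\in\cH$,
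equals $H_\Delta(\Sigma)$ for some branch with $\Delta\in\cU$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:branch}.\end{proof}

On a branch, let $X_{\Delta,\vt}(c)\in\cX'$ be the state reached by
\eqref{eq:comp} under the infinite past of inputs
$v_k=E\trans H_\Delta(\sigma^kc)$, $k\le0$. It is well defined by
\eqref{eq:fade}, and its $x$-component is $H_\Delta(c)$. Assumption~\ref{ass:dist}
provides one exciting input for each parameter. For almost every correction,
the horseshoe itself supplies inputs that are exciting for all parameters.

\begin{lemma}[Universal words]\label{lem:words}
Let Assumptions~\ref{ass:phys}--\ref{ass:dist} hold. Call a word in $\cY^m$
\emph{universal} if it produces an exciting segment from every $X_0\in\cX'$
for every $\vt\in\cP$. There is $m$ such that:
\begin{enumerate}
\item[(i)] Lebesgue-almost every word in $\cY^m$ is universal;
\item[(ii)] on any branch, if $a\in\Sigma$ is homoclinic to the orbit of $o$,
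then $(E\trans H_\Delta(\sigma^ka))_{k=1}^m$ is universal for almost every
$\Delta\in\cU$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:words}.\end{proof}

\subsection{The comparison states stay away from polynomial surfaces}

If a candidate model reproduces the outputs, observability makes the true
state a smooth function of the candidate state. The points
$X_{\Delta,\vt}(c)$ with $c$ near $o$ then lie on a smooth surface with $n$
parameters. The following proposition rules this out quantitatively.

\begin{proposition}[Distance from polynomial surfaces]\label{prop:thick}
Let Assumptions~\ref{ass:phys}--\ref{ass:dist} hold, and fix a branch. There is
$\beta\in(0,\rho)$ such that, for every integer $p\ge1$, one can choose $M$,
$C$ and points $c_1^l,\dots,c_M^l\in\Sigma$, indexed by the large multiples $l$
of the period of $o$, with the following properties.
\begin{enumerate}
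\item[(i)] $\norm{X_{\Delta,\vt}(c_j^l)-X_{\Delta,\vt}(o)}\le C\rho^l$ for all
$j$, $l$, $\Delta\in\cU$ and $\vt\in\cP$.
\item[(ii)] For almost every $\Delta\in\cU$ there is $l_0$ such that
\begin{equation}\label{eq:thick}
 \max_{1\le j\le M}\dist\big(X_{\Delta,\vt}(c_j^l),\,Q(\cX)\big)>\beta^l
\end{equation}
for all $l\ge l_0$, all $\vt\in\cP$, and all polynomial maps
$Q:\R^n\to\R^{n+n_\xi}$ of degree at most $p$ with coefficients of modulus at
most $\rho^{-pl}$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:thick}.\end{proof}

It is essential that $\beta$ does not depend on $p$. At scale $\rho^l$, a $C^p$
surface is within $O(\rho^{pl})$ of a polynomial one, and this is much smaller
than $\beta^l$ for large $p$.

\section{Identifiability and selection}\label{sec:ident}

\subsection{A horizon-uniform error bound}

Let $\Lambda$ be a horseshoe of $T=T_{\Delta^\star}$, and let $T^{-1}$ denote
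the inverse on $\Lambda$. For $h\in(0,1]$, an integer $k\in[1/h,N-1/h]$ is an
\emph{$h$-visit} to $x\in\Lambda$ if
\begin{equation}\label{eq:visit}
 \sum_{i=0}^{k-1}\lambda^i\norm{y^\star_{k-i}-E\trans T^{-i}x}\le h .
\end{equation}
Let $V_N(h)$ be the minimum over $x\in\Lambda$ of the number of $h$-visits to
$x$. The trajectory itself need not lie in $\Lambda$.

\begin{theorem}[Error bound]\label{thm:main}
Let Assumptions~\ref{ass:phys}--\ref{ass:dist} hold. For almost every
$\Delta^\star\in\cH$ and every observable horseshoe $\Lambda$ of
$T_{\Delta^\star}$, there is $p_0>1$ with the following property. For every
integer $p>p_0$ and every $R>0$ there is $C$ such that
\begin{equation}\label{eq:main}
 \norm{\theta-\theta^\star}\le C\left(\frac1h\sqrt{\frac{L_0(w)+L_0(w^\star)}{V_N(h)}}+h^{p/p_0-1}\right)
\end{equation}
for all $w=(\theta,z,\Delta)$ with $\norm\Delta_p\le R$ and all $h\in(0,1]$ with
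$V_N(h)>0$. For the same $w$,
\begin{equation}\label{eq:states}
 \frac1N\sum_{k=0}^{N-1}\Big(\norm{z_k-z_k^\star}^2+\norm{(\Delta-\Delta^\star)(z_k^\star)}^2\Big)
 \le C\Big(\norm{\theta-\theta^\star}^2+\frac{1+L_0(w)+L_0(w^\star)}{N}\Big).
\end{equation}
The constant $C$ does not depend on $N$, $h$, the record or the trajectory
$z^\star$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The bound is global in $\theta\in\Theta$ and applies to the output of any
algorithm. The candidate correction need not belong to $\cH$: it may be, for
instance, a neural network with bounded derivatives. By \eqref{eq:states}, once
$\theta^\star$ is recovered, so are the hidden states and the unmodeled
dynamics along the record. In the rest of this section, the assumptions of the
theorem hold and $\Delta^\star$, $\Lambda$, $p_0$ are as in its statement.

\subsection{Exact recovery}

An infinite trajectory \emph{explores} $\Lambda$ if $V_N(h)\to\infty$ as
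$N\to\infty$, for every $h$. A dense orbit of $\Lambda$ does so. If $T$ is
injective on $\cX$, so does every orbit in $\cX$ whose set of limit points
contains $\Lambda$.

\begin{corollary}[Exact recovery under unmodeled dynamics]\label{cor:exact}
Let the record be noiseless and let $z^\star$ explore $\Lambda$.
\begin{enumerate}
\item[(i)] If a trajectory of \eqref{eq:model} in $\cX$, with $\theta\in\Theta$
and $\norm\Delta_p<\infty$ for some integer $p>p_0$, reproduces the infinite
record, then $\theta=\theta^\star$.
\item[(ii)] Fix any $\gamma>0$. For each $N$, let $\hat w_N$ satisfy
$L_\gamma(\hat w_N)\le L_\gamma(w^\star)$, as every global minimizer does. Then
$\hat\theta_N\to\theta^\star$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (ii), $\norm{\hat\Delta_N}_\cH\le\norm{\Delta^\star}_\cH$ and
$L_0(\hat w_N)\le\gamma\norm{\Delta^\star}_\cH^2$. In both cases the $C^p$ norm
and the fit loss are therefore bounded in $N$. Let $N\to\infty$ and then
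$h\to0$ in \eqref{eq:main}.
\end{proof}

This answers (Q1) in the negative: for every wrong parameter, the kernel norm
needed to fit the record diverges with $N$.

\subsection{Rates and robustness to noise}

Suppose that $L_0(w^\star)\le N\nu^2$ for a known $\nu\ge0$. The
\emph{minimal-norm selector} is
\begin{equation}\label{eq:sel}
 w^\dagger\in\operatorname*{arg\,min}\big\{\norm\Delta_\cH:\ L_0(w)\le N\nu^2\big\}.
\end{equation}
It exists, since balls of $\cH$ are weakly compact and weak convergence in
$\cH$ implies uniform convergence on $\cX$. We say that $z^\star$ has
\emph{polynomial visit frequencies} if, for some $D$ and $N_0$,
\begin{equation}\label{eq:freq}
 V_N(h)\ge h^DN\qquad\text{for all }N\ge N_0\text{ and }N^{-1/D}\le h\le\tfrac12 .
\end{equation}

\begin{lemma}[Typical orbits]\label{lem:freq}
If $\Lambda$ is topologically mixing and $\mu$ is the Gibbs state of a H\"older
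potential on $\Lambda$, then $\mu$-almost every orbit has polynomial visit
frequencies.
\end{lemma}
\begin{proof}See Appendix~\ref{app:freq}.\end{proof}

The physical measure of a mixing hyperbolic attractor is such a
state~\cite{Bowen}. The next corollary answers (Q2), with no assumption on the
distribution of the noise.

\begin{corollary}[Nearly linear robustness]\label{cor:rate}
Under \eqref{eq:freq}, for every $\varepsilon\in(0,1)$ there is
$C_\varepsilon$, independent of $N\ge N_0$ and of $\nu$, such that
\[
 \norm{\theta^\dagger-\theta^\star}\le C_\varepsilon\big(\nu^{1-\varepsilon}+N^{-1/\varepsilon}\big).
\]
In particular, on noiseless records the error decays faster than every power
of $1/N$.
\end{corollary}
\begin{proof}
Since $w^\star$ is feasible, $\norm{\Delta^\dagger}_p\le C_p\norm{\Delta^\star}_\cH$
for all $p$. Put $h=\max\{\nu^{\varepsilon/(1+D/2)},N^{-1/D}\}$. If $h>1/2$, the
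claim follows from the boundedness of $\Theta$. Otherwise, the first term in
\eqref{eq:main} is at most $\sqrt2\,\nu h^{-1-D/2}\le\sqrt2\,\nu^{1-\varepsilon}$.
The second is at most $\nu^{1-\varepsilon}+N^{-1/\varepsilon}$ once $p$ is large
in terms of $\varepsilon$, $D$ and $p_0$.
\end{proof}

If the law of the measurement noise is known, a standard minimum-distance
argument removes the remaining dependence on its size.

\begin{corollary}[Consistency at any noise level]\label{cor:noise}
Let $z^\star$ be a stationary ergodic orbit of $T_{\Delta^\star}$ that almost
surely explores $\Lambda$. Let the measurement noise be i.i.d.\ and independent
of $z^\star$, with a known law whose characteristic function has no zeros, for
instance a Gaussian law. If a bound $R\ge\norm{\Delta^\star}_\cH$ is known,
there is an estimator with $\hat\theta_N\to\theta^\star$ almost surely.
\end{corollary}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

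\section{The role of the hypotheses}\label{sec:limits}

Chaos, high smoothness and the placement of the correction each matter, even
for linear hidden physics.

\begin{proposition}[Loss of identifiability]\label{prop:limits}
Let Assumption~\ref{ass:phys} hold with $f_\xi=A(\theta)\xi+B(\theta)\eta$, and
let $\Delta^\star$ be $C^\infty$. Let $T=T_{\Delta^\star}$ be a diffeomorphism
near a compact set $\Lambda=T(\Lambda)\subset\operatorname{int}\cX$, and let
$p\ge1$. In each case below, every $\theta\in\Theta$ near $\theta^\star$
reproduces the outputs of all orbits in $\Lambda$ exactly, with a correction
whose $C^p$ norm is bounded uniformly in $\theta$.
\begin{enumerate}
\item[(i)] $\Lambda$ is a $C^\infty$ torus on which $T$ is $C^\infty$-conjugate
to a translation.
\item[(ii)] On $\Lambda$, $T^{-1}$ agrees with a map $F:\R^n\to\R^n$ such that
$\norm F_p<\infty$ and $\bar aK_F^p<1$, where
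$K_F\eqdef\max\{1,\sup\norm{\partial F}\}$.
\item[(iii)] The candidate model has a further scalar correction
$b\,\Delta_\xi(x)$ in the hidden equation, and $(A(\theta^\star),b)$ is
controllable.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:limits}.\end{proof}

In the H\'enon example, $K_F$ stays bounded as $\bar a\to0$. By (ii), the
threshold $p_0$ of Theorem~\ref{thm:main} therefore cannot be chosen
independently of the system.

\begin{remark}[Invertibility and genericity]
If $\theta=0$ is admitted in the H\'enon example, the candidate hidden state is
the previous output. Two consecutive outputs are smooth coordinates there, so
this candidate fits every orbit of the horseshoe. Invertibility thus cannot be
dropped from Assumption~\ref{ass:phys}.

Exceptional smooth corrections also exist. Let $(q_{k+1},q_k)$ follow the
H\'enon map on its horseshoe, take small positive $\theta_1\ne\theta_2$, and put
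\[
 y_k=q_{k+2}-(\theta_1+\theta_2)q_{k+1}+\theta_1\theta_2q_k,\qquad
 \xi_k=q_{k+1}-\theta_2q_k .
\]
Then $\xi_{k+1}=\theta_1\xi_k+y_k$. The map $(q_{k+1},q_k)\mapsto(y_k,\xi_k)$ is
$C^1$-close to the H\'enon map on a large ball, so it is an embedding there,
and $y_{k+1}$ is a $C^\infty$ function of $(y_k,\xi_k)$. By symmetry, $\theta_2$
explains the same outputs.
\end{remark}

\section{Conclusions}\label{sec:concl}

For hybrid models whose correction acts on the measured equations and whose
hidden physics is analytic, contracting, locally invertible and
distinguishable, free corrections and kernel corrections behave differently.
The former fit the record at every parameter (Proposition~\ref{prop:free}).
For almost every true correction, on records that explore an observable
horseshoe, the latter obey a horizon-uniform error bound
(Theorem~\ref{thm:main}), and the unmodeled dynamics cause no asymptotic bias
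(Corollaries~\ref{cor:exact}--\ref{cor:noise}). For this class of models, this
addresses the questions of~\cite{DL} on kernel-norm selection and on
robustness without contraction of the complete system.

The results have three limits. They concern estimators, and we do not prove
that gradient descent reaches them. The constants depend on $\Delta^\star$ and
are not explicit. Finally, an almost-everywhere statement does not certify any
single prescribed system. Hidden physics that is unstable when driven, and
continuous-time models, remain open.

\appendix
\section{Notation}\label{app:not}

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & Defined in\\
\midrule
$T_\Delta$, $\Phi$ & true physics closed by $\Delta$; driven system & \eqref{eq:model}, \eqref{eq:driven}\\
$L_0$, $L_\gamma$ & fit loss; kernel-penalized loss & \eqref{eq:loss}\\
$\vt=(\tau,u)$, $X=(x,\omega)$ & parameter offset; comparison state & \eqref{eq:comp}\\
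$\lambda$ & forgetting rate of the driven systems & \eqref{eq:fade}\\
$\cU,\Sigma,\sigma,o,H_\Delta,\rho$ & data of a branch & Lemma~\ref{lem:branch}\\
$c_j^l$, $\beta$ & test points; separation rate & Proposition~\ref{prop:thick}\\
$V_N(h)$ & least number of $h$-visits & \eqref{eq:visit}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

Let $\cH_0$ be the Cameron--Martin space of the Gaussian measure. It is dense
in $\cH$, and translation by its elements preserves null sets~\cite{Bogachev}.
Fubini's theorem then gives the only property of the measure that we use:
\begin{itemize}
\item[(N)] A Borel subset of $\cH$ is null if, for some finite-dimensional
subspace $W\subset\cH_0$, it meets every translate of $W$ in a Lebesgue-null
set.
\end{itemize}
By Assumption~\ref{ass:space}, elements of $\cH_0$ approximate every smooth map
in $C^p(\cX)$, for every $p$.

\subsection{Proof of Lemma~\ref{lem:branch}}\label{app:branch}
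\begin{proof}
Let $\Sigma$ be an observable horseshoe of $T_{\Delta^\circ}$, and let $\sigma$
be the restriction of this map to $\Sigma$. Periodic points are dense in
$\Sigma$ and observability is an open condition, so it holds at a periodic
point $o$.

We use the structural stability of locally maximal hyperbolic
sets~\cite[Ch.~7--8]{Shub}, \cite[\S18.2]{KH}. For every small neighborhood $U$
of $\Sigma$ and all $\Delta$ near $\Delta^\circ$, the largest invariant set of
$T_\Delta$ in $U$ is a horseshoe with uniform hyperbolicity constants. It is
conjugate to $\Sigma$ by a homeomorphism $H_\Delta$ near the inclusion. The
conjugacy solves $H\circ\sigma=T_\Delta\circ H$ in $C^0(\Sigma,\R^n)$. The
linearization of this equation is invertible by hyperbolicity, so $H_\Delta$ is
$C^1$ in $\Delta$. This gives (i) on a small ball $\cU$ containing
$\Delta^\circ$. Property (ii) is the exponential closeness of orbits that
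remain near each other in a hyperbolic set~\cite[\S6.4]{KH}, and $\rho$ can be
increased so that $\rho>\lambda$.

Choose $U$ to be a finite union of rational balls, and $\cU$ from a countable
base of balls. For each pair $(U,\cU)$ that occurs, keep one branch. Its sets
$H_\Delta(\Sigma)$ depend only on $U$ and $\Delta$, which gives (iii).
\end{proof}

We record a consequence. Put
$S_{\Delta,\vt}(x,\omega)\eqdef(T_\Delta x,\psi(x,\omega,\vt))$, so that
$X_{\Delta,\vt}\circ\sigma=S_{\Delta,\vt}\circ X_{\Delta,\vt}$. Since
$\norm{\partial_\omega\psi}\le\bar a$, the implicit function theorem shows that
$X_{\Delta,\vt}\in C^0(\Sigma,\R^{n+n_\xi})$ is $C^1$ in $\Delta$, with a
derivative continuous in $(\Delta,\vt)$. Along an orbit
$X_k=(x_k,\omega_k)=X_{\Delta,\vt}(\sigma^kc)$, its derivative in a direction
$\varphi$ is the unique bounded solution of
\begin{equation}\label{eq:var}
 \delta X_{k+1}=\partial S_{\Delta,\vt}(X_k)\,\delta X_k+(Ed_k,0),\qquad
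 d_k=\varphi(x_k),\quad k\in\mathbb Z .
\end{equation}
This solution is bounded by $C\sup_k\norm{d_k}$. The substitution
$\delta v_{k+1}=E\trans\partial T_\Delta(x_k)\delta x_k+d_k$ turns
\eqref{eq:var} into the linearization of \eqref{eq:comp}. The two linear
systems therefore have the same reachable subspaces.

\subsection{Proof of Lemma~\ref{lem:words}}\label{app:words}
\begin{proof}
(i) We first show that a segment containing an exciting segment is exciting.
Extending a segment backward adds columns to the Jacobians. Extending it one
step forward replaces the reachable subspace $\mathcal R$ by
$\mathcal{AR}+\operatorname{range}\mathcal E$, where $\mathcal A=\partial_X\Psi$
and $\mathcal E=\partial_v\Psi$. This space contains
$(\mathcal A+\mathcal EG)\mathcal R$, where $G$ selects the oldest block of
$\eta$. The matrix $\mathcal A+\mathcal EG$ is block lower triangular in
$(\eta,\xi,\omega)$. Its diagonal blocks are a permutation,
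$\partial_\xi f_\xi$ and $\partial_\omega\psi$, all invertible. Both rank
conditions are thus preserved.

Next, fix $\vt$ and the trajectory of Assumption~\ref{ass:dist}. Apply a long
final part of its input from an arbitrary point of $\cX'$. By \eqref{eq:fade},
the state at the start of the exciting segment is then as close as we wish to
the original one, and this remains true for nearby $\vt$. Excitation is an open
condition and $\cP$ is compact. Hence there is $m_0$ such that, for every
$\alpha=(X_0,\vt)\in\cX'\times\cP$, some word of length $m_0$ is exciting.

For such a word $\mathbf v$, consider the sum of the squared $n$-minors of
$\partial_{\mathbf v}x_{m_0}$ and the sum of the squared $(n+1)$-minors of
$\partial_{\mathbf v}X_{m_0}$. Their product $J(\alpha,\mathbf v)$ is defined
and analytic for all $(\alpha,\mathbf v)$. It vanishes exactly when the segment
is not exciting, and $J(\alpha,\cdot)\not\equiv0$ for $\alpha\in\cX'\times\cP$.

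Let $d=n+n_\xi+n_\theta+1$ be the number of coordinates of $\alpha$, and put
$m=(d+1)m_0$. Suppose that the word $(\mathbf v_1,\dots,\mathbf v_{d+1})\in\cY^m$
is not universal. Then, for some $\alpha$, none of its $d+1$ subwords gives an
exciting segment. The value $J_i(\alpha,\mathbf v_1,\dots,\mathbf v_i)$ of $J$
on the $i$-th segment is zero, and vanishes to finite order in $\mathbf v_i$.
So some partial derivative $F_i$ of $J_i$ in $\mathbf v_i$, possibly of order
zero, satisfies $F_i=0$ and $\partial_{\mathbf v_i}F_i\ne0$.

For each of the countably many choices of derivatives, these conditions define
a submanifold of codimension $d+1$ in the variables
$(\alpha,\mathbf v_1,\dots,\mathbf v_{d+1})$, because their Jacobian is
triangular. Its dimension is smaller than that of the space of words, so its
projection to that space is null.

(ii) The non-universal words form a closed null set. By (N) and separability,
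it suffices to show that, at each $\Delta\in\cU$, the derivative of the word
with respect to $\Delta$ maps $\cH_0$ onto $\R^{mn_y}$. Indeed, near $\Delta$
the word is then a local diffeomorphism along the translates of some
finite-dimensional $W\subset\cH_0$.

Prescribe $\delta v_1,\dots,\delta v_m$ and put $\delta v_k=0$ otherwise. The
response of the linearized system \eqref{eq:comp} along the orbit of $a$
vanishes for $k\le0$ and decays as $k\to\infty$. It solves \eqref{eq:var} with
a forcing $d_k$ that tends to zero as $|k|\to\infty$. The points $x_k$ are
distinct and accumulate only on the periodic orbit. The function equal to $d_k$
at $x_k$ and to zero on that orbit is therefore continuous on a compact set,
hence a uniform limit there of elements of $\cH_0$. The range of the derivative
is thus dense, and so it is all of $\R^{mn_y}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:thick}}\label{app:thick}
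\begin{proof}
Let $K\ge1$ bound $\norm{\partial S_{\Delta,\vt}}$ and
$\norm{(\partial S_{\Delta,\vt})^{-1}}$ at all points $X_{\Delta,\vt}(c)$, with
$\Delta\in\cU$, $\vt\in\cP$ and $c\in\Sigma$. Set
\[
 \beta\eqdef\tfrac12(2K)^{-(n+1)}<\tfrac12<\rho .
\]
Let $n_Q$ be $n_\theta+1$ plus the number of coefficients of $Q$. Choose
integers $M$ and $\iota$ such that
\begin{equation}\label{eq:M}
 2^{M}>(\rho^p\beta)^{-n_Q},\qquad 2K\rho^\iota\le\tfrac12 .
\end{equation}

\emph{Step 1: test points.}
A horseshoe contains infinitely many orbits homoclinic to each of its periodic
orbits. Choose $a_1,b_1,\dots,a_M,b_M\in\Sigma\setminus\{o\}$ in
$W^s(o)\cap W^u(o)$, on distinct orbits. For large multiples $l$ of the period,
$\sigma^la_j$ and $\sigma^{-l}b_j$ are near $o$. The local product structure of
$\Sigma$ gives a point
\[
 c_j^l\in W^u_{\rm loc}(\sigma^la_j)\cap W^s_{\rm loc}(\sigma^{-l}b_j)\cap\Sigma .
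\]
As $l\to\infty$, we have $\sigma^{-l}c_j^l\to a_j$ and $\sigma^lc_j^l\to b_j$.
Moreover, the points $\sigma^kc_j^l$ with $-l\le k<l$ approach, uniformly in
$k$, the compact set
\[
 \mathcal K\eqdef\{\sigma^ko:k\in\mathbb Z\}\cup\{\sigma^ka_j:k\ge0,\ j\le M\}\cup\{\sigma^kb_j:k<0,\ j\le M\}.
\]
The orbits of $c_j^l$ and $o$ are $\varepsilon_0$-close for $|k|\le l-l_1$, with
$l_1$ independent of $l$. Lemma~\ref{lem:branch}(ii) gives
\begin{equation}\label{eq:pass}
 \norm{H_\Delta(\sigma^kc_j^l)-H_\Delta(\sigma^ko)}\le C\rho^{l-|k|}\qquad(|k|\le l,\ \Delta\in\cU).
\end{equation}
By \eqref{eq:fade}, the distance in (i) is at most
$C\lambda^l+C\sum_{i=0}^l\lambda^i\rho^{l-i}\le C\rho^l$. This proves (i).

\emph{Step 2: localization.}
By Lemma~\ref{lem:words}, there is a set $\cU_0$ of full measure in $\cU$ on
which the $m$ outputs ending at each $a_j$, and the $m$ outputs following each
$b_j$, form universal words. Fix $\Delta^\circ\in\cU_0$ and $\vt^\circ\in\cP$.
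Given a compact neighborhood $\cP^\circ$ of $\vt^\circ$ in $\cP$, call $\Delta$
\emph{$l$-bad} if \eqref{eq:thick} fails for some $\vt\in\cP^\circ$ and some
admissible $Q$. This is a closed condition, so the set $\mathcal N$ of $\Delta$
that are $l$-bad for infinitely many $l$ is Borel.

We will find $\cP^\circ$ for which $\mathcal N$ is null near $\Delta^\circ$. This
suffices: finitely many sets $\cP^\circ$ cover $\cP$, and countably many of the
resulting neighborhoods of the points $\Delta^\circ$ cover $\cU_0$.

\emph{Step 3: $n+1$ perturbations for each test point.}
Consider \eqref{eq:var} at $(\Delta^\circ,\vt^\circ)$. Let $E^s$ and $E^u$ be the
stable and unstable spaces, with dimensions $n_s+n_u=n$.

Along the orbit of $a_j$, forcings supported at times $-m,\dots,-1$ reach, from
zero, a subspace of dimension at least $n+1$ at time $0$. This subspace meets
$E^s\times\R^{n_\xi}$, which has codimension $n_u$, in dimension at least
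$n_s+1$. The corresponding solutions are bounded on $\mathbb Z$. We obtain
$n_s+1$ forcings whose bounded solutions have independent values $\delta X_0$.

Along the orbit of $b_j$, every $\delta x_0\in E^u$ can be steered to
$\delta x_m=0$ by a forcing supported at times $0,\dots,m-1$. The resulting
$\delta x$ is bounded on $\mathbb Z$. We obtain $n_u$ forcings whose bounded
solutions have independent values $\delta x_0$.

The forced points lie outside $H_{\Delta^\circ}(\mathcal K)$ and are isolated in
the closure of the $2M$ orbits. Each forcing is thus realized by a smooth
function that vanishes near all other points of this closure. Put $d=M(n+1)$.
We get a linear family $\bar\varphi_t$, $t\in\R^d$, vanishing on a fixed
neighborhood of $H_{\Delta^\circ}(\mathcal K)$, such that, after scaling,
\begin{equation}\label{eq:probe}
 \norm{\mathcal G\bar\varphi_t}\ge4\norm t .
\end{equation}
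Here $\mathcal G\varphi$ collects the values $\delta X_0$ at all $a_j$ and
$\delta x_0$ at all $b_j$ of the bounded solutions of \eqref{eq:var}.

\emph{Step 4: replacing them by elements of $\cH_0$.}
Let $J_\Delta\varphi$ collect the derivatives of $\varphi$ of order less than
$\iota$ on the periodic orbit through $H_\Delta(o)$. By density, there is a
finite-dimensional $W_1\subset\cH_0$ on which $J_{\Delta^\circ}$ is an
isomorphism onto the space of such jets. The same holds for $J_\Delta$ with
$\Delta$ near $\Delta^\circ$. Approximate $\bar\varphi_t$ in $C^\iota(\cX)$ by a
linear family $\varphi_t\in\cH_0$, and put
\[
 \varphi_t^\Delta\eqdef\varphi_t-(J_\Delta|_{W_1})^{-1}J_\Delta\varphi_t,\qquad
 G_t(\Delta)\eqdef\Delta+\varphi^\Delta_t .
\]
Since $J_\Delta\bar\varphi_t=0$, for any prescribed $\varepsilon>0$ we can
arrange that, for $\Delta$ near $\Delta^\circ$,
\begin{equation}\label{eq:flat}
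 J_\Delta\varphi^\Delta_t=0,\qquad
 \norm{\varphi_t^\Delta-\bar\varphi_t}_{C^\iota(\cX)}\le\varepsilon\norm t .
\end{equation}
All $\varphi_t^\Delta$ lie in one finite-dimensional space $W\subset\cH_0$, and
they are $C^1$ in $\Delta$. Adding $\varphi_t^\Delta$ does not move the periodic
orbit, so $J_{G_t(\Delta)}=J_\Delta$. Hence $G_t\circ G_{-t}$ is the identity
near $\Delta^\circ$ for small $t$.

\emph{Step 5: a lower Lipschitz bound.}
Let $\Delta$ lie in a small ball $\cV$ centered at $\Delta^\circ$, let $\vt$ lie
in a small $\cP^\circ$, and let $t,t'$ lie in a small ball
$\mathcal T\subset\R^d$ centered at $0$. These sets are chosen after
$\varepsilon$, and $l$ is large. Write $X^t=X_{G_t(\Delta),\vt}$, and let $B(t)$
collect all $X^t(\sigma^{-l}c_j^l)$ and the $x$-components of all
$X^t(\sigma^lc_j^l)$.

For small $\varepsilon$, \eqref{eq:probe} and \eqref{eq:flat} give
$\norm{\mathcal G\varphi_t^{\Delta^\circ}}\ge3\norm t$. By continuity of the
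derivative of $X$, the Jacobian $\partial B$ is within distance $1$ of the
linear map $t\mapsto\mathcal G\varphi_t^{\Delta^\circ}$ throughout $\mathcal T$.
Therefore
\begin{equation}\label{eq:B}
 \norm{B(t)-B(t')}\ge2\norm{t-t'} .
\end{equation}

Fix $j$. Let $D_k=X^t(\sigma^kc_j^l)-X^{t'}(\sigma^kc_j^l)$, and let $x_k'$ be
the $x$-component of $X^{t'}(\sigma^kc_j^l)$. Then
\[
 D_{k+1}=\bar S_kD_k+\big(E\varphi^\Delta_{t-t'}(x'_k),0\big),
\]
where $\bar S_k$ is the average of $\partial S_{G_t(\Delta),\vt}$ over a segment
of length $\norm{D_k}$. These lengths are uniformly small, so
$\norm{\bar S_k^{\pm1}}\le2K$. For $-l\le k<l$, the function
$\bar\varphi_{t-t'}$ vanishes at $x_k'$ and near the periodic orbit. Taylor's
formula, \eqref{eq:pass} and \eqref{eq:flat} give
\[
 \norm{\varphi^\Delta_{t-t'}(x_k')}\le C\varepsilon\rho^{\iota(l-|k|)}\norm{t-t'},
\]
with $C$ independent of $\varepsilon$ and $l$. Propagating from time $0$ in both
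directions and using \eqref{eq:M}, we find
\begin{align*}
 \norm{D_{\pm l}}&\le(2K)^l\norm{D_0}+C\varepsilon\norm{t-t'}\sum_{i\ge0}(2K)^{i+1}\rho^{\iota i}\\
 &\le(2K)^l\norm{D_0}+4KC\varepsilon\norm{t-t'} .
\end{align*}
Fix $\varepsilon$ so small that the $2M$ last terms, one for each $j$ and each
sign, sum to at most $\norm{t-t'}$. Then \eqref{eq:B} yields
\begin{equation}\label{eq:lip}
 \norm{t-t'}\le2M(2K)^l\max_j\norm{X^t(c_j^l)-X^{t'}(c_j^l)} .
\end{equation}

\emph{Step 6: covering.}
A semialgebraic set of dimension at most $n$, inside a fixed ball, is covered by
$C\delta^{-n}$ balls of radius $\delta\le1$. The constant depends only on the
fixed ball and on the number and degrees of the defining
polynomials~\cite[Cor.~5.7]{YC}. By the Tarski--Seidenberg theorem, this applies
to the part of $Q(\R^n)$ in any fixed ball, uniformly over all $Q$ of degree at
most $p$.

Fix $\Delta\in\cV$. Take a $\beta^l$-net in the set of pairs $(\vt,Q)$ with
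$\vt\in\cP^\circ$ and $Q$ admissible. It has at most $C(\rho^p\beta)^{-n_Ql}$
elements. By \eqref{eq:fade}, $X$ is Lipschitz in $\vt$. So if $G_t(\Delta)$ is
$l$-bad, there is a net element $(\vt,Q)$ for which every $X^t(c_j^l)$ is within
$C\beta^l$ of $Q(\cX)$. Since $X^t(c_j^l)\in\cX'$, each of these $M$ points lies
in one of $C\beta^{-nl}$ balls of radius $C\beta^l$ determined by $Q$.

By \eqref{eq:lip}, the values of $t$ that share a net element and a choice of
$M$ balls form a set of diameter at most $C(2K\beta)^l$. The volume of
$\{t\in\mathcal T:G_t(\Delta)\text{ is $l$-bad}\}$ is therefore at most
\[
 C(\rho^p\beta)^{-n_Ql}\,\beta^{-nMl}\,(2K\beta)^{(n+1)Ml}
 =C\big((\rho^p\beta)^{-n_Q}\,2^{-M}\big)^l .
\]
This is summable by \eqref{eq:M}. By the Borel--Cantelli lemma,
$G_t(\Delta)\notin\mathcal N$ for almost every $t\in\mathcal T$.

\emph{Step 7: conclusion.}
Let $\mathcal S$ be a translate of $W$. By Fubini's theorem, the set
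$\{\Delta\in\mathcal S\cap\cV:G_t(\Delta)\in\mathcal N\}$ is Lebesgue-null for
almost every $t$. So is its image under the $C^1$ map $G_t$, which lies in
$\mathcal S$. Let $\cV'$ be the ball concentric with $\cV$ of half the radius.
For small $t$ we have $G_{-t}(\cV')\subset\cV$, so this image contains
$\mathcal N\cap\mathcal S\cap\cV'$. By (N), $\mathcal N\cap\cV'$ is null.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Exclude the null sets of Proposition~\ref{prop:thick} for all branches and all
$p$. Take a branch with $\Lambda=H_{\Delta^\star}(\Sigma)$, and set
\[
 p_0\eqdef\log\beta/\log\rho>1 .
\]
Fix $p$, $R$ and $w$. Write $\theta=\theta^\star+\tau u$ with
$\vt=(\tau,u)\in\cP$, and put $X=X_{\Delta^\star,\vt}$.

\emph{Step 1: removing the residuals.}
Let $\bar X_k=(\bar x_k,\bar\omega_k)$ solve \eqref{eq:comp} with inputs
$y_k^\star$ and initial state $(z_0^\star,0)$. Then
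$\bar z_k\eqdef\bar x_k+\tau(0,\bar\omega_k)\in\cX$ solves \eqref{eq:driven} with
parameter $\theta$ and the same inputs. Let $m_o$ be the observability window at
$H_{\Delta^\star}(o)$. Put
\[
 \delta_i\eqdef\norm{e_i(w)}+\norm{s_i(w)}+\norm{e_i(w^\star)}+\norm{s_i(w^\star)},\qquad
 \epsilon_k\eqdef\sum_{i=1}^{k+m_o}\lambda^{k+m_o-i}\delta_i ,
\]
with $\delta_i=0$ for $i>N$. Young's inequality gives
\begin{equation}\label{eq:young}
 \sum_k\epsilon_k^2\le C\big(L_0(w)+L_0(w^\star)\big).
\end{equation}
From the definition of the residuals,
\[
 z_k=\Phi(z_{k-1},y_k^\star,\theta)+(I-EE\trans)e_k(w)+E\big(s_k(w^\star)-s_k(w)\big),
\]
and the same identity holds with $w^\star$ in place of $w$. Since $\Phi$
contracts,
\begin{equation}\label{eq:close}
 \norm{z_k-\bar z_k}+\norm{z_k^\star-\bar x_k}\le C(\lambda^k+\epsilon_k).
\end{equation}
It follows that $\norm{z_k-z^\star_k}\le C(\tau+\lambda^k+\epsilon_k)$.
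Subtracting the measured equations of $w$ and $w^\star$ at time $k+1$ gives the
same bound for $\norm{(\Delta-\Delta^\star)(z_k^\star)}$, $k<N$. Together with
\eqref{eq:young}, this proves \eqref{eq:states}.

\emph{Step 2: a smooth surface.}
Let $O$ and $O'$ be the output maps over $m_o+1$ samples of the true model and
of the candidate $(\theta,\Delta)$. Their derivatives up to order $p$ are
bounded on $\cX$, uniformly over candidates with $\norm\Delta_p\le R$. For
$1\le k\le N-m_o$, both $O(z_k^\star)$ and $O'(z_k)$ are within $C\epsilon_k$ of
$(y_k,\dots,y_{k+m_o})$. By \eqref{eq:close},
$\norm{O(\bar x_k)-O'(\bar z_k)}\le C(\lambda^k+\epsilon_k)$.

Since $O$ is an immersion at $H_{\Delta^\star}(o)$, there is a compactly
supported $C^\infty$ map $O^-$ such that $O^-\circ O$ is the identity on a
neighborhood $U_o$ of that point. The map $\Pi\eqdef O^-\circ O'$ is uniformly
bounded in $C^p(\cX)$, and
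\begin{equation}\label{eq:graph}
 \norm{\bar x_k-\Pi(\bar z_k)}\le C(\lambda^k+\epsilon_k)\qquad\text{whenever }\bar x_k\in U_o .
\end{equation}

\emph{Step 3: choosing the visits.}
Since $\Theta$ is bounded, it suffices to prove \eqref{eq:main} for $h$ below a
fixed threshold; in particular we may assume $1/h\ge m_o$. By \eqref{eq:fade}
and $\lambda^{1/h}\le Ch$, there is $C_0$ such that
$\norm{\bar X_k-X(c)}\le C_0h$ at every $h$-visit $k$ to $H_{\Delta^\star}(c)$.
Let $l$ be the largest multiple of the period of $o$ with
\begin{equation}\label{eq:l}
 \beta^l\ge(C_0+1+\operatorname{diam}\Theta)\,h .
\end{equation}
For small $h$, we have $l\ge l_0$, $h\le\rho^l$ and $\rho^{pl}\le Ch^{p/p_0}$.

Put $\mathcal L\eqdef\big((L_0(w)+L_0(w^\star))/V_N(h)\big)^{1/2}$. By
\eqref{eq:young}, for each $j\le M$ some $h$-visit $k_j$ to
$H_{\Delta^\star}(c_j^l)$ has $\epsilon_{k_j}\le C\mathcal L$. By
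Proposition~\ref{prop:thick}(i), all $\bar X_{k_j}$ are within $C\rho^l$ of
$X(o)$. Thus $\bar x_{k_j}\in U_o$ for small $h$, and the points $\bar z_{k_j}$
of the convex set $\cX$ are within $C\rho^l$ of each other.

Let $P$ be the Taylor polynomial of $\Pi$ of degree $p-1$ at $\bar z_{k_1}$. Its
coefficients are uniformly bounded. By \eqref{eq:graph} and
$\lambda^{1/h}\le Ch^{p/p_0}$, there is $C_1\ge1$ such that
\begin{equation}\label{eq:taylor}
 \norm{\bar x_{k_j}-P(\bar z_{k_j})}\le C_1\big(\mathcal L+h^{p/p_0}\big),\qquad j=1,\dots,M .
\end{equation}

\emph{Step 4: contradiction.}
Suppose that $\tau h\ge C_1(\mathcal L+h^{p/p_0})$. Let $\pi_\xi$ be the
projection onto the hidden coordinates, and define
\[
 Q(z)\eqdef\big(P(z),\ \tau^{-1}\pi_\xi(z-P(z))\big).
\]
Its coefficients are at most $C(1+\tau^{-1})\le Ch^{1-p/p_0}\le Ch\rho^{-pl}$,
which is at most $\rho^{-pl}$ for small $h$. Since
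$\bar\omega_k=\tau^{-1}\pi_\xi(\bar z_k-\bar x_k)$, \eqref{eq:taylor} gives
$\norm{\bar X_{k_j}-Q(\bar z_{k_j})}\le(\tau+1)h$. By \eqref{eq:l}, every
$X(c_j^l)$ is then within $\beta^l$ of $Q(\cX)$, which contradicts
\eqref{eq:thick}. Hence $\tau<C_1(\mathcal L/h+h^{p/p_0-1})$, which is
\eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:freq}}\label{app:freq}
\begin{proof}
Code $\Lambda$ by a Markov partition~\cite{Bowen}. For $h\le1/2$, use centered
cylinders of length $C\log(1/h)$. If $C$ is large, \eqref{eq:visit} holds
whenever $z_k^\star$ and $x$ lie in the same cylinder. For some $D_0\ge1$, there
are at most $h^{-D_0}$ such cylinders, and by the Gibbs property each has
measure at least $h^{D_0}$.

By exponential mixing~\cite[Ch.~1]{Bowen}, the number of times $k\le N$ spent in
a given cylinder has variance at most $CN\log(1/h)$. By Chebyshev's inequality,
the probability that some cylinder receives fewer than $h^{D_0}N/2$ times is at
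most $Ch^{-4D_0}/N$. This is summable over dyadic $N$ and dyadic
$h\ge N^{-1/(8D_0)}$.

Apply the Borel--Cantelli lemma and discard the $O(1/h)$ times near the ends of
the record. Almost surely, $V_N(h)\ge h^{D_0}N/4$ for all these pairs with $N$
large. Since $V_N(h)$ is nondecreasing in $N$ and in $h$, \eqref{eq:freq}
follows with a larger exponent $D$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:noise}}\label{app:noise}
\begin{proof}
Let $\mathcal C$ be the set of triples $(\theta,\Delta,\mu)$ such that
$\theta\in\Theta$, $\norm\Delta_\cH\le R$, and $\mu$ is a probability measure on
$\cX$ invariant under $f(\cdot,\theta)+E\Delta$. Give $\Delta$ and $\mu$ their
weak topologies. Weak convergence of $\Delta$ implies locally uniform
convergence. Hence $\mathcal C$ is compact and metrizable, and the law of the
stationary noisy output is continuous on it.

Fix a metric for weak convergence of process laws, and let $\hat P_N$ be the
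empirical law of the shifts of the periodically extended record. In a fixed
dense sequence of $\mathcal C$, take the first triple whose noisy output law
minimizes the distance to $\hat P_N$ up to $1/N$. Let $\hat\theta_N$ be its
parameter.

By the ergodic theorem, $\hat P_N$ converges almost surely to the true noisy
output law. Every limit point $(\theta,\Delta,\mu)$ of the selected triples
therefore has that law. Dividing the finite-dimensional characteristic
functions by those of the noise shows that the clean output laws agree. The two
models thus have trajectories in $\cX$ with identical outputs, of which the true
one explores $\Lambda$. Corollary~\ref{cor:exact}(i) gives $\theta=\theta^\star$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}
\begin{proof}
Put $g=f_\xi(\cdot,\theta)-f_\xi(\cdot,\theta^\star)$. On $\Lambda$, the series
\[
 \zeta\eqdef\sum_{i\ge0}A(\theta)^i\,g\circ T^{-i-1}
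\]
satisfies $\zeta\circ T=A(\theta)\zeta+g$. In case (i), the derivatives of
$T^{-i}$ along the torus are bounded uniformly in $i$. In case (ii), the chain
rule gives $\norm{F^i}_p\le Ci^pK_F^{pi}$. In both cases $\zeta$ extends to
$\R^n$ with $\norm\zeta_p\le C\norm{\theta-\theta^\star}$.

For $\theta$ near $\theta^\star$, $H(x)\eqdef x+(0,\zeta(x))$ is a $C^p$
diffeomorphism with $H(\Lambda)\subset\cX$. Let $\Delta$ be
$E\trans T\circ H^{-1}-f_y(\cdot,\theta)$, multiplied by a smooth cutoff equal to
one on $\cX$. Then $(f(\cdot,\theta)+E\Delta)\circ H=H\circ T$ on $\Lambda$.
Since $H$ preserves the output, this proves (i) and (ii).

In case (iii), choose a gain $\kappa(\theta)$, continuous near $\theta^\star$,
that makes $A(\theta)+b\kappa(\theta)$ nilpotent, and use this matrix in the
series. The sum is finite, so $\zeta$ has a smooth extension with the same
bound. It satisfies $\zeta\circ T=A(\theta)\zeta+b\kappa(\theta)\zeta+g$ on
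$\Lambda$. The preceding construction applies with
$\Delta_\xi=\kappa(\theta)\,\zeta\circ H^{-1}$.
\end{proof}

\end{document}
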